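# RATES OF CONVERGENCE IN LOG-LINEAR AND GRAPHICAL MODELS WHEN THE DENSITY MAY VANISH

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density on $[0,1]^L$ that lies in a Hölder ball of smoothness $p$ and radius greater than 1. No lower bound is imposed on $f$. Consider estimating it in $L_q$, $1\le q\le2$, from a random sample of size $n$. If $f$ is a product of arbitrary nonnegative functions of specified sets of variables, the largest of size $d$, then the minimax rate is $n^{-p/(2p+d)}$. If $f$ is only assumed to have the conditional independences prescribed by a graph, the answer is different. For $\chi\ge2$, the worst minimax exponent over all graphs of chromatic number at most $\chi$, with any number of vertices, and over all radii, is exactly $\min\{p/(2p+\chi),\,1/(q\chi)\}$. In total variation, the minimax rate is $n^{-p/(2p+2)}$ for every bipartite graph with an edge. Chromatic number cannot be replaced by clique number: there are triangle-free graphs for which, on sufficiently large balls, the exponent is $O(L^{-1/150})$, although it is $p/(2p+2)$ for positive densities on the same graphs. The upper bounds for graphs rest on a quantitative substitute for the Hammersley–Clifford theorem, and the new lower bounds on error-correcting codes. Constants depend on $L$, and the estimates are not claimed to be computationally efficient.

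*Key words and phrases.* Curse of dimensionality, log-linear model, conditional independence, Hammersley–Clifford theorem, chromatic number, storage code, rate of convergence.

## 1. Introduction.

The usual remedy for the curse of dimensionality is to assume structure. Stone (1994) showed that if a log-density is a sum of $p$-smooth functions of at most $d$ variables, with $p>d/2$, then a spline maximum likelihood estimate converges at the rate $n^{-p/(2p+d)}$, whatever the total number of variables. His models are continuous versions of hierarchical log-linear models, and much of their appeal is that they express conditional independence.

Both the theorem and this interpretation depend on positivity of the density. In many dimensions that is a severe assumption, since it says that every combination of values of the variables can occur.

To see what is at stake, consider four random variables with joint density $f$. One model with two-factor interactions is

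$$\log f(z)=\varphi_{12}(z_1,z_2)+\varphi_{23}(z_2,z_3)+\varphi_{34}(z_3,z_4)+\varphi_{14}(z_1,z_4).\tag{1.1}$$

To allow zeros, we can write instead

$$f(z)=\psi_{12}(z_1,z_2)\,\psi_{23}(z_2,z_3)\,\psi_{34}(z_3,z_4)\,\psi_{14}(z_1,z_4),\tag{1.2}$$

with nonnegative factors. What is more often believed in an application is a consequence of (1.2), namely

$$Z_1\perp Z_3\mid(Z_2,Z_4)\qquad\text{and}\qquad Z_2\perp Z_4\mid(Z_1,Z_3).\tag{1.3}$$

For continuous positive densities these three models coincide. Otherwise they do not. The logarithm in (1.1) is no longer available, the smoothness of $f$ does not pass to given factors in (1.2), and (1.3) does not imply (1.2) [Moussouris (1974)]. Thus there are two questions. Does factorization still reduce the dimension? Does conditional independence?

We turn to the general notation. Set $V=\{1,\dots,L\}$, and let $Z=(Z_1,\dots,Z_L)$ have density $f$ on $\mathcal Z=[0,1]^L$. For $s\subset V$, write $z_s=(z_l)_{l\in s}$, and let $\#(s)$ be the number of members of $s$. Given a collection $\mathcal S$ of subsets of $V$, the analog of (1.2) is

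$$f(z)=\prod_{s\in\mathcal S}\psi_s(z_s).\tag{1.4}$$

The order of this model is $d=\max_{s\in\mathcal S}\#(s)$, which we take to be positive.

For the analog of (1.3), let $\Gamma$ be a graph on $V$. A set of vertices is a *clique* if every two of its members are adjacent, and it is *independent* if no two are. The *clique number* $\omega$ is the size of a largest clique. The *chromatic number* $\chi$ is the least number of independent sets that partition $V$, so $\omega\le\chi$.

We say that $f$ is *Markov* for $\Gamma$ if $Z_A$ and $Z_B$ are conditionally independent given $Z_S$ whenever $A,B,S$ partition $V$ and no edge joins $A$ to $B$. This is the global Markov property. It holds if $f$ factors over the cliques of $\Gamma$. By the Hammersley–Clifford theorem, the converse holds if $f$ is continuous and positive [Lauritzen (1996), Proposition 3.8 and Theorem 3.9].

It is natural to expect the rate $n^{-p/(2p+d)}$ under (1.4) and the rate $n^{-p/(2p+\omega)}$ under the Markov property, since a smooth density has little mass near its zeros. The purpose of this paper is to show, for Hölder balls on the cube and $L_q$ loss with $1\le q\le2$, that the first expectation is right and the second is wrong. For Markov densities, no polynomial rate can be guaranteed in terms of $p$ and $\omega$ alone. One can be guaranteed in terms of $p$ and $\chi$, and we find its best possible exponent.

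## 2. Statement and discussion of results.

Fix $q\in[1,2]$, $R>1$ and $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$.

CONDITION 1. The density $f$ has continuous partial derivatives of orders $0,\dots,m$ on $\mathcal Z$, all bounded by $R$. Each derivative $g$ of order $m$ satisfies $|g(z)-g(z')|\le R|z-z'|^\beta$.

CONDITION 2. Equation (1.4) holds almost everywhere for some finite nonnegative functions $\psi_s$.

CONDITION 3. The density $f$ is Markov for $\Gamma$.

Let $\mathcal F_{\mathcal S}$ be the class of densities satisfying Conditions 1 and 2, and $\mathcal M_\Gamma$ the class satisfying Conditions 1 and 3. The minimax risk of a class $\mathcal F$ is

$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_q,$$

where $\hat f$ is based on a random sample of size $n$. The choice $q=1$ corresponds to total variation. Unless otherwise stated, $c$ and $C$ denote positive constants that may depend on $L,p,q,R$ and other fixed parameters, but not on $n$.

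THEOREM 2.1. *If $\mathcal S$ has order $d$, then*

$$c\,n^{-p/(2p+d)}\le\mathcal R_n(\mathcal F_{\mathcal S})\le C\,n^{-p/(2p+d)}.$$

The factors need not be smooth or bounded, and there is no restriction on $p$. In particular, the theorem applies to Bayesian networks, with $d$ equal to one plus the largest number of parents. Its lower bound uses only positive densities. Hence the positive members of $\mathcal M_\Gamma$ have minimax rate $n^{-p/(2p+\omega)}$, however close to zero they come.

The next result allows them to reach zero.

THEOREM 2.2. *Let $\Gamma$ have clique number $\omega$ and chromatic number $\chi$.*

(i) *If $0<\gamma<1/(q\chi)$, then $\mathcal R_n(\mathcal M_\Gamma)\le C\,(n^{-p/(2p+\chi)}+n^{-\gamma})$.*

(ii) *If $0<\gamma<1/[q(2\chi-\omega+1)]$, then $\mathcal R_n(\mathcal M_\Gamma)\le C\,(n^{-p/(2p+\omega)}+n^{-\gamma})$.*

(iii) *In all cases, $\mathcal R_n(\mathcal M_\Gamma)\ge c\,n^{-p/(2p+\omega)}$.*

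COROLLARY 2.1. *If $\chi=\omega$ and $p(q\chi-2)<\chi$, then $\mathcal R_n(\mathcal M_\Gamma)$ is of exact order $n^{-p/(2p+\omega)}$. For $q=1$, this includes all bipartite graphs with any $p$, and all perfect graphs with $p\le1$.*

Thus a Markov random field on a rectangular nearest-neighbor lattice, of any fixed size and dimension, can be estimated in total variation at the bivariate rate.

The term $n^{-\gamma}$ in Theorem 2.2 does not improve with smoothness. It cannot be removed.

THEOREM 2.3. *Let $\chi\ge2$, and let $\Gamma$ be the complete $\chi$-partite graph with $k$ vertices in each part. If $R$ is sufficiently large, depending on $L$ and $p$, then*

$$\mathcal R_n(\mathcal M_\Gamma)\ge c\,n^{-(p+k/q)/(p+k\chi)}.$$

Some requirement on $R$ is needed here, because Condition 1 forces positivity for some small radii. Define the *minimax exponent* of $\Gamma$ by

$$r(\Gamma)=\inf_{R>1}\ \liminf_{n\to\infty}\frac{-\log\mathcal R_n(\mathcal M_\Gamma)}{\log n}.$$

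Combining Theorems 2.2 and 2.3 and letting $k\to\infty$, we get the following result.

COROLLARY 2.2. *Let $\chi\ge2$. The infimum of $r(\Gamma)$ over all graphs with chromatic number at most $\chi$ is*

$$\min\left\{\frac p{2p+\chi},\ \frac1{q\chi}\right\}.$$

*For $q=1$, the equality $r(\Gamma)=p/(2p+\omega)$ holds for all perfect graphs if and only if $p\le1$.*

For the last statement, note that complete multipartite graphs are perfect and that, when $p>1$, we have $1/\chi<p/(2p+\chi)$ for large $\chi$. Under $L_2$ loss the clique rate fails even for bipartite graphs. For example, $p=3$ and $k=8$ give $r(\Gamma)\le7/19<3/8$.

For graphs that are not perfect, it can fail by much more.

THEOREM 2.4. *There are an absolute constant $C_1$ and connected triangle-free graphs $\Gamma$ with arbitrarily large numbers $L$ of vertices that have the following property. For every $p>0$, every $q\in[1,2]$ and all sufficiently large $R$, depending on $L$ and $p$,*

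$$\mathcal R_n(\mathcal M_\Gamma)\ge c\,n^{-\kappa},\qquad\text{where }\kappa=C_1(1+p)L^{-1/150}.$$

These graphs have $\omega=2$, so their positive Markov densities can be estimated at the bivariate rate. Once zeros are admitted, the effective dimension is at least a power of $L$. No effort has been made to optimize that power.

Section 3 constructs the estimate used for all the upper bounds. Theorem 2.1 and Theorem 2.2(iii) are proved in Section 4, the rest of Theorem 2.2 in Section 5, and Theorems 2.3 and 2.4 in Section 6. The upper bounds also hold for the union of the classes over all $\mathcal S$ or $\Gamma$ on $V$ with the given $d$, or the given $\chi$ and $\omega$, since Condition 4 below is preserved by finite unions. Thus the structure itself need not be known.

The principle that a model built from $d$-variate functions should have the $d$-variate rate goes back to Stone (1985). Stone (1994) established it for densities bounded away from zero, and also treated best approximations and three other contexts that are not considered here. Forest densities were studied by Liu, Xu, Gu, Gupta, Lafferty and Wasserman (2011). Györfi, Kontorovich and Weiss (2023) obtained the total variation rate $n^{-1/4}$ for Lipschitz tree densities without a lower bound on the density. On trees the Markov property implies factorization, so the main difficulty of the present paper does not arise. Bos and Schmidt-Hieber (2024) treated Bayesian networks with smooth conditional densities.

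The closest earlier work is that of Vandermeulen, Tai and Aragam, which concerns $p=q=1$. In (2024b) they obtained the rate $n^{-1/(2+\omega)}$, up to logarithms, under a positivity assumption. In (2024a), without that assumption, they obtained $n^{-1/(2+r)}$ up to logarithms. Here $r$ is the resilience of the graph: the least number of rounds needed to delete all vertices when each round removes one vertex from each connected component. Vertices removed in the same round are nonadjacent, so $r\ge\chi$. Moreover, $r$ is unbounded on paths and lattices. In their setting, Theorem 2.2 replaces $r$ by $\chi$ for every graph, and Theorem 2.4 shows that no function of $\omega$ can replace it. They track the dependence of constants on $L$, which we do not. The algebraic differences between factorization, limits of factorizations and the Markov property were described by Geiger, Meek and Sturmfels (2006).

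Several tools are borrowed. The estimate is a multiscale version of the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001), which Devroye, Mehrabian and Reddad (2020) applied to normal and Ising graphical models. Section 5 replaces coordinates by reference values, as do the proofs of the Hammersley–Clifford theorem and of Lemma 4.1 of Stone (1994). The new point there is to choose many such values at random, one color class at a time.

The codes in Section 6 strengthen the storage codes of Mazumdar (2015), which Barg and Zémor (2022) studied on triangle-free graphs. Low-rank matrices supported on such graphs were constructed by Codenotti, Pudlák and Resta (2000) and Haviv (2019), and Lemma 6.3 is a version of the polynomial construction in the latter paper. They are assembled by the method of Gallager (1963) and Tanner (1981).

We do not determine $r(\Gamma)$ for every individual graph. Outside the ranges in which Theorem 2.2 gives matching bounds, that problem remains open.

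## 3. Estimation.

This section reduces the upper bounds to counting parameters in contingency tables. The tables are allowed to be wrong on an unknown set of cells, and the estimate must tolerate such errors without losing a power of $n$. Lemma 3.1 bounds the complexity of certain test sets, and Lemma 3.2 shows that these sets suffice to compare two densities. The reduction is Theorem 3.1.

Given a positive integer $K$, set $J=(m+1)K$ and $\Omega=\{(j-\frac12)/J:1\le j\le J\}$. A *table* is a real function on $\Omega^L$. Divide $\mathcal Z$ into $K^L$ equal cubes, each of which contains $(m+1)^L$ points of $\Omega^L$. Given a table $t$, let $It$ be the function that, on each cube, interpolates $t$ by a polynomial of degree at most $m$ in each variable.

Interpolation on a cube has supremum norm bounded independently of $K$, and it reproduces the Taylor polynomial of degree $m$. Hence, under Condition 1, every cube $Q$ satisfies

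$$\sup_Q|f-It|\le C\Big(K^{-p}+\max_{x\in Q\cap\Omega^L}|f(x)-t(x)|\Big).\tag{3.1}$$

A *rational family* with $P$ parameters and degree $D$ is a set of tables $x\mapsto a_x(\theta)/b_x(\theta)$, $\theta\in\Theta\subset\mathbb R^P$. Here $a_x$ and $b_x$ are polynomials of degree at most $D$, and $b_x>0$ on $\Theta$. A collection of tables has *size* $(P,D)$ if it is contained in a union of at most $2^P$ such families.

Let $\mathcal F$ be a class of densities satisfying Condition 1, and let $d\ge1$ and $b\ge0$.

CONDITION 4. There are constants $C_0$ and $D$ such that, for all positive integers $K$ and $N$, there is a collection $\mathcal C_{KN}$ of size $(P,D)$, with $P\le C_0J^dN^b$, having the following property. Each $f\in\mathcal F$ is within $K^{-p}$ of some table in $\mathcal C_{KN}$ at all but a fraction $C_0/N$ of the points of $\Omega^L$.

LEMMA 3.1. *If $\mathcal C$ has size $(P,D)$ with $P\ge1$, then the sets*

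$$\{z:It_1(z)-It_2(z)\ge y,\ z_1\le y'\},\qquad t_1,t_2\in\mathcal C,\quad y,y'\in\mathbb R,\tag{3.2}$$

*have Vapnik–Chervonenkis dimension at most $CP$, where $C$ depends only on $D$, $m$ and $L$.*

PROOF. We use the following bound [Warren (1968); Goldberg and Jerrum (1995)]. If $M\ge P'$, then $M$ polynomials of degree at most $D'\ge1$ in $P'$ real variables realize at most $(8eD'M/P')^{P'}$ sign patterns in $\{-1,0,1\}^M$.

Fix the families containing $t_1$ and $t_2$, and fix $z$. Each of $It_1(z)$ and $It_2(z)$ is a fixed linear combination of $(m+1)^L$ entries. After denominators are cleared, membership of $z$ in (3.2) is decided by the signs of two polynomials in $2P+2$ variables, of degree at most $D'=2(m+1)^LD+1$. Thus, if $k\ge P+1$ points are shattered,

$$2^k\le4^P\left(\frac{8eD'k}{P+1}\right)^{2P+2}.$$

Setting $x=k/(P+1)$, we get $2^x\le(16eD'x)^2$, which bounds $x$. □

Suppose Condition 4 holds, and let $0<\gamma<1/[q(b+1)]$. Choose $u>q$ with $\gamma u(b+1)<1$, and set

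$$\varepsilon=\max\{n^{-p/(2p+d)},\,n^{-\gamma}\}.$$

For a bounded measurable function $h$ on $\mathcal Z$, define the decreasing rearrangement and the weak $L_u$ norm by

$$h^*(\lambda)=\sup\{y\ge0:\operatorname{vol}(|h|\ge y)\ge\lambda\},\qquad[h]=\sup_{0<\lambda\le1}\lambda^{1/u}h^*(\lambda).$$

Integrating the bound $h^*(\lambda)\le[h]\lambda^{-1/u}$ gives

$$\|h\|_q\le C[h]\qquad\text{and}\qquad\int_E|h|\le\frac u{u-1}[h]\operatorname{vol}(E)^{1-1/u}.\tag{3.3}$$

Let $\Lambda$ consist of the numbers $1,\frac12,\frac14,\dots$ that are at least $\varepsilon^u$. For $\lambda\in\Lambda$, set $\tau_\lambda=\varepsilon\lambda^{-1/u}\le1$. Fix $\delta\in(0,\frac18]$ so small that $8u\delta^{1-1/u}/(u-1)\le\frac14$.

By (3.1) and Condition 4, we can choose $K\le C\tau_\lambda^{-1/p}$ and $N\le C/\lambda$ so that each $f\in\mathcal F$ has a table $t_{f\lambda}\in\mathcal C_{KN}$ with

$$\operatorname{vol}(|f-It_{f\lambda}|>\tau_\lambda)\le\delta\lambda/2.\tag{3.4}$$

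Indeed, the cubes containing an exceptional grid point have total volume at most $(m+1)^LC_0/N$. By Lemma 3.1, the corresponding sets (3.2) have dimension at most

$$v_\lambda=C\tau_\lambda^{-d/p}\lambda^{-b}.\tag{3.5}$$

Condition 1 makes $\mathcal F$ totally bounded in the supremum norm. Let $\mathcal F_0\subset\mathcal F$ be a finite $\varepsilon$-net in that norm. Given finite collections $\mathcal T_\lambda$ of sets and a signed measure $\mu$, put

$$\|\mu\|_{\mathcal T}=\max_{\lambda\in\Lambda}\ \lambda^{1/u-1}\max_{T\in\mathcal T_\lambda}|\mu(T)|.$$

We identify an integrable function with the signed measure having it as density.

LEMMA 3.2. *There are finite collections $\mathcal T_\lambda$, $\lambda\in\Lambda$, of dimension at most $v_\lambda$ and consisting of sets of volume $\lambda/4$, such that*

$$\|f_1-f_2\|_q\le C(\varepsilon+\|f_1-f_2\|_{\mathcal T}),\qquad f_1,f_2\in\mathcal F_0.$$

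PROOF. We put one set in $\mathcal T_\lambda$ for each pair $f_1,f_2$. Set $h=f_1-f_2$ and $y=h^*(\lambda)$. After exchanging $f_1$ and $f_2$ if necessary, we have $\operatorname{vol}(h\ge y)\ge\lambda/2$.

Set $g=It_{f_1\lambda}-It_{f_2\lambda}$. By (3.4), $|g-h|\le2\tau_\lambda$ outside a set $E$ of volume at most $\delta\lambda\le\lambda/8$. Hence $\operatorname{vol}(g\ge y-2\tau_\lambda)\ge\lambda/4$, and we can choose $y'$ so that

$$T=\{g\ge y-2\tau_\lambda,\ z_1\le y'\}$$

has volume exactly $\lambda/4$. This is the set we put in $\mathcal T_\lambda$.

On $T\setminus E$, which has volume at least $\lambda/8$, we have $h\ge y-4\tau_\lambda$. Thus, if $y>4\tau_\lambda$,

$$(y-4\tau_\lambda)\frac\lambda8\le\int_Th+\int_E|h|.$$

By (3.3) and the choice of $\delta$, it follows that

$$\lambda^{1/u}h^*(\lambda)\le4\varepsilon+8\|h\|_{\mathcal T}+\tfrac14[h],\qquad\lambda\in\Lambda.$$

This inequality is trivially true if $y\le4\tau_\lambda$.

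If $2\varepsilon^u\le\lambda'\le1$, there is a $\lambda\in\Lambda$ with $\lambda\le\lambda'<2\lambda$, and then $\lambda'^{1/u}h^*(\lambda')\le2\lambda^{1/u}h^*(\lambda)$. If $\lambda'<2\varepsilon^u$, then $\lambda'^{1/u}h^*(\lambda')\le2R\varepsilon$. Therefore

$$[h]\le(8+2R)\varepsilon+16\|h\|_{\mathcal T}+\tfrac12[h].$$

Since $[h]$ is finite, the result follows from (3.3). □

THEOREM 3.1. *Suppose the members of $\mathcal F$ satisfy Condition 1 and that Condition 4 holds. If $0<\gamma<1/[q(b+1)]$, then*

$$\mathcal R_n(\mathcal F)\le C(n^{-p/(2p+d)}+n^{-\gamma}).$$

PROOF. Let $\mathbb P_n$ be the empirical distribution, and let $\hat f$ minimize $\|f'-\mathbb P_n\|_{\mathcal T}$ over $f'\in\mathcal F_0$. Choose $f_0\in\mathcal F_0$ with $\|f_0-f\|_\infty\le\varepsilon$. Then $\|f_0-f\|_{\mathcal T}\le\varepsilon$, so

$$\|\hat f-f_0\|_{\mathcal T}\le2\varepsilon+2\|f-\mathbb P_n\|_{\mathcal T}.$$

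By Lemma 3.2, it suffices to prove that $E\|f-\mathbb P_n\|_{\mathcal T}\le C\varepsilon$.

We use a standard maximal inequality [Giné and Nickl (2016), Sections 3.5 and 3.6]. For a finite collection of sets having dimension at most $v\ge1$ and probabilities at most $\sigma^2\le1$,

$$E\max_T|\mathbb P_n(T)-\mathbb P(T)|\le C\left(\sigma\sqrt{\frac{v\log(e/\sigma)}n}+\frac{v\log(e/\sigma)}n\right).$$

Apply it to $\mathcal T_\lambda$ with $\sigma^2=\min(1,R\lambda)$. We get

$$E\|f-\mathbb P_n\|_{\mathcal T}\le C\varepsilon\sum_{\lambda\in\Lambda}\big(\sqrt{x_\lambda}+\tau_\lambda x_\lambda\big),\qquad x_\lambda=\frac{\lambda^{2/u-1}v_\lambda\log(e/\lambda)}{n\varepsilon^2}.\tag{3.6}$$

By (3.5),

$$x_\lambda\le\frac{C\lambda^{a}\log(e/\lambda)}{n\varepsilon^{2+d/p}},\qquad\text{where }a=\frac{2+d/p}u-b-1.$$

If $a>0$, the sum in (3.6) is bounded because $n\varepsilon^{2+d/p}\ge1$ and $\Lambda$ is geometric. If $a\le0$, the inequalities $\lambda\ge\varepsilon^u$ and $\varepsilon\ge n^{-\gamma}$ give

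$$x_\lambda\le\frac{C\log(en)}{n\varepsilon^{u(b+1)}}\le Cn^{\gamma u(b+1)-1}\log(en).$$

The power of $n$ is negative and $\Lambda$ has at most $C\log(en)$ members, so the sum is again bounded. □

## 4. Log-linear models.

Here we prove Theorem 2.1. The upper bound is a direct application of Theorem 3.1. For the lower bound, and again in Section 6, we use the following form of Assouad's lemma.

LEMMA 4.1. *Let $f_\sigma$, $\sigma\in\{0,1\}^M$, belong to $\mathcal F$, and let $Q_1,\dots,Q_M$ be disjoint measurable sets. Suppose the restriction of $f_\sigma$ to $Q_j$ depends only on $\sigma_j$, and that its two versions are at $L_q$ distance at least $\eta$. Suppose also that changing one coordinate of $\sigma$ changes the distribution of the sample by at most $\frac12$ in total variation. Then $\mathcal R_n(\mathcal F)\ge\eta M^{1/q}/8$.*

PROOF. Estimate $\sigma_j$ by choosing the version nearer to $\hat f$ on $Q_j$, and let $H$ be the number of errors. Then

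$$\|\hat f-f_\sigma\|_q\ge\tfrac12\eta H^{1/q}\ge\tfrac12\eta M^{1/q-1}H.$$

If $\sigma$ is uniformly distributed, each error has probability at least $\frac14$, so $EH\ge M/4$. □

PROOF OF THEOREM 2.1 AND THEOREM 2.2(iii). The tables $x\mapsto\prod_{s\in\mathcal S}\theta_s(x_s)$ form one rational family, with at most $\#(\mathcal S)J^d$ parameters and degree $\#(\mathcal S)$.

Let $f\in\mathcal F_{\mathcal S}$. For almost every sufficiently small $y\in\mathbb R^L$, (1.4) holds at all the points $x+y$, $x\in\Omega^L$. The table $x\mapsto f(x+y)$ then belongs to this family. By continuity, it is within $K^{-p}$ of $f$ if $y$ is small enough. Thus Condition 4 holds with $b=0$. The upper bound follows from Theorem 3.1 with $\gamma=p/(2p+d)<1/q$.

For the lower bound, choose $s\in\mathcal S$ with $\#(s)=d$. Let $\psi$ be a nonzero infinitely differentiable function with compact support in $(0,1)^d$ and integral zero. Set $K=\lceil n^{1/(2p+d)}\rceil$ and

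$$f_\sigma(z)=1+c_0K^{-p}\sum_{j\in\{0,\dots,K-1\}^d}\sigma_j\psi(Kz_s-j).$$

For small $c_0$, these densities satisfy Conditions 1 and 2 and are at least $\frac12$. The squared Hellinger distance between neighboring densities is at most $Cc_0^2K^{-2p-d}\le Cc_0^2/n$. Hence, for small $c_0$, Lemma 4.1 applies with $M=K^d$ and $\eta=cK^{-p-d/q}$. It gives the bound $cK^{-p}$.

If $s$ is instead a largest clique of $\Gamma$, the same densities are Markov for $\Gamma$. This proves Theorem 2.2(iii). □

The upper bound used only that a product is a polynomial in its factors. It therefore holds when the product in (1.4) is replaced by any fixed polynomial in functions of at most $d$ variables. An example is a mixture of a fixed number of densities of the form (1.4).

## 5. Graphical models.

A Markov table with zeros need not factor. We show that it can nevertheless be recovered, outside a small fraction of its cells, from few parameters. Lemma 5.2 removes all but one variable of an independent set, Lemma 5.3 iterates this step, and Theorem 5.1 counts the steps.

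In this section $\Omega$ may be any set of $J$ points. Call a nonnegative table $f$ on $\Omega^L$ *admissible* if, for every nonempty independent set $A$ and every fixed $x_{V\setminus A}$, the section $f(\cdot,x_{V\setminus A})$ is a product of nonnegative functions of the single variables $x_i$, $i\in A$.

LEMMA 5.1. *The restriction of a continuous Markov density to a grid $\Omega^L\subset\mathcal Z$ is admissible.*

PROOF. Let $A$ be independent and set $S=V\setminus A$. For each $i\in A$, $Z_i$ is conditionally independent of $Z_{A\setminus\{i\}}$ given $Z_S$. Hence the $Z_i$, $i\in A$, are mutually independent given $Z_S$. In terms of marginal densities,

$$f(z)\,f_S(z_S)^{\#(A)-1}=\prod_{i\in A}f_{S\cup\{i\}}(z_S,z_i)$$

almost everywhere. All these functions are continuous, so the identity holds everywhere. It gives the required product when $f_S(z_S)>0$. When $f_S(z_S)=0$, the section is identically zero by continuity. □

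Call a table $g$ a *partial copy* of $f$ if $g(x)\in\{0,f(x)\}$ for every $x$. Its *defect* is the fraction of cells at which $g\ne f$.

Fix a nonempty independent set $A$. For $w\in\Omega^A$ and $i\in A$, write

$$x^w=(w,x_{V\setminus A}),\qquad x^{w,i}=(x_i,w_{A\setminus\{i\}},x_{V\setminus A}).$$

If $f$ is admissible and $f(x^w)>0$, then

$$f(x)=f(x^w)^{1-\#(A)}\prod_{i\in A}f(x^{w,i}).\tag{5.1}$$

Given nonnegative tables $g_0$ and $g_i$, $i\in A$, and a list $w_1,\dots,w_N\in\Omega^A$, define

$$g(x)=g_0(x^w)^{1-\#(A)}\prod_{i\in A}g_i(x^{w,i}),\tag{5.2}$$

where $w$ is the first member of the list for which all $\#(A)+1$ entries on the right are positive. Set $g(x)=0$ if there is no such member.

LEMMA 5.2. *Let $f$ be admissible, and let $g_0$ and $g_i$, $i\in A$, be partial copies of $f$ with defects $\delta_0$ and $\delta_i$. Then (5.2) is a partial copy of $f$. The list can be chosen so that its defect is at most*

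$$\frac1N+\delta_0+\sum_{i\in A}\delta_i.$$

PROOF. Positive entries of partial copies are entries of $f$, so the first assertion follows from (5.1).

For the second, choose $x\in\Omega^L$ and $w_1,\dots,w_N\in\Omega^A$ independently and uniformly, and condition on $x_{V\setminus A}$. Let $F\subset\Omega^A$ be the set on which the section of $f$ is positive, and let $\phi$ be the fraction of $\Omega^A$ that it occupies. By admissibility, $F$ is a Cartesian product. An error $g(x)\ne f(x)$ can occur only if $x_A\in F$.

The probability that $x_A\in F$ while the list misses $F$ is $\phi(1-\phi)^N\le1/N$.

Now condition also on the event that $x_A\in F$ and the list meets $F$, which has probability at most $\phi$. Let $w$ be the first member of the list in $F$. Then $x_A$ and $w$ are independent and uniform on $F$. Since $F$ is a Cartesian product, each $(x_i,w_{A\setminus\{i\}})$ is also uniform on $F$.

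If $g_0$ is correct at $x^w$ and every $g_i$ is correct at $x^{w,i}$, these entries are positive, and so $g(x)=f(x)$. The conditional probability that a given one of these tables is incorrect at its point is the fraction of $F$ on which it is incorrect. Multiplying by $\phi$ gives the fraction of the whole section on which it is incorrect.

Add these bounds and average over $x_{V\setminus A}$. The expected defect is at most $1/N+\delta_0+\sum_i\delta_i$, and some list does at least as well. □

Fix an integer $d\ge1$. A set $s\subset V$ has *depth* 0 if it has an independent subset $A$, possibly empty, with $\#(s\setminus A)\le d-1$. In particular, every set with at most $d$ members has depth 0. The set $s$ has depth at most $b+1$ if it has depth at most $b$, or if it has a nonempty independent subset $A$ such that

$$s_0=s\setminus A\qquad\text{and}\qquad s_i=(s\setminus A)\cup\{i\},\quad i\in A,\tag{5.3}$$

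all have depth at most $b$.

A *monomial family* is a rational family with parameter set $(0,\infty)^P$ in which each entry is either identically zero or a quotient of products of parameters. All tables in one such family have the same zeros. We define *monomial size* as we defined size, using these families.

LEMMA 5.3. *Suppose $s$ has depth at most $b$. There are constants $C$ and $D$, depending only on $L$ and $b$, with the following property. For all $J$ and $N$, there is a collection $\mathcal C_s$ of tables on $\Omega^s$, of monomial size $(P,D)$ with $P\le CJ^dN^b$, such that every admissible $f$ has a partial copy $g$ with defect at most $C/N$ whose sections $g(\cdot,x_{V\setminus s})$ all belong to $\mathcal C_s$.*

PROOF. We use induction on $b$. If $s$ has depth 0, take $g=f$. By admissibility, each section has the form

$$\theta_0(x_{s\setminus A})\prod_{i\in A}\theta_i(x_i,x_{s\setminus A}),$$

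with $P\le(L+1)J^d$ nonnegative parameters in all. Classifying the parameter vectors by their zeros gives $2^P$ monomial families of degree at most $L+1$.

Suppose next that the sets (5.3) have depth at most $b-1$. For $i\in\{0\}\cup A$, the induction hypothesis gives a collection $\mathcal C_{s_i}$ of monomial size $(P_i,D)$ and a partial copy $g_i$. Form $g$ by Lemma 5.2. Its defect is at most $C/N$.

Fix $x_{V\setminus s}$. For each $\nu\le N$, the functions $g_0(x^{w_\nu})$ and $g_i(x^{w_\nu,i})$ are sections of the $g_i$. Thus they are tables $t_{0\nu}\in\mathcal C_{s_0}$ and $t_{i\nu}\in\mathcal C_{s_i}$. The section of $g$ is

$$x_s\mapsto t_{0\nu}(x_{s_0})^{1-\#(A)}\prod_{i\in A}t_{i\nu}(x_{s_i}),\tag{5.4}$$

where $\nu$ is the least index making all these entries positive, and the value is zero if there is none.

Let $\mathcal C_s$ consist of all tables given by this rule from arbitrary $t_{i\nu}\in\mathcal C_{s_i}$. This collection depends neither on $f$ nor on the list. Set $P=N\sum_iP_i\le CJ^dN^b$. There are at most $2^P$ ways to choose a monomial family for every $t_{i\nu}$. Once they are chosen, all zeros are fixed, and hence so is the index $\nu$ at each $x_s$. Then (5.4) lies in a monomial family with $P$ parameters and degree at most $2LD$. □

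The next result takes the place of the Hammersley–Clifford theorem.

THEOREM 5.1. *Let $(d,b)$ be either $(\chi,\chi-1)$ or $(\omega,2\chi-\omega)$. There are constants $C$ and $D$, depending only on $L$, such that for all $J$ and $N$ there is a collection of size $(P,D)$, with $P\le CJ^dN^b$, having the following property. Every admissible table agrees with one of its members outside a fraction $C/N$ of the cells.*

PROOF. By Lemma 5.3, it suffices to show that $V$ has depth at most $b$.

Partition $V$ into independent sets $A_1,\dots,A_\chi$, and apply (5.3) with these sets in turn. After $j$ steps, every set produced is the union of $A_{j+1}\cup\dots\cup A_\chi$ with at most $j$ other vertices. If $d=\chi$, the sets produced after $\chi-1$ steps therefore have depth 0.

If $d=\omega$, take all $\chi$ steps, which leaves sets with at most $\chi$ members. A set with more than $\omega$ members contains two nonadjacent vertices. Applying (5.3) to this pair reduces the number of members by at least one. After at most $\chi-\omega$ further steps, every set has depth 0. □

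PROOF OF THEOREM 2.2(i) AND (ii). By Lemma 5.1 and Theorem 5.1, $\mathcal M_\Gamma$ satisfies Condition 4 for both choices of $(d,b)$. Apply Theorem 3.1. □

## 6. Lower bounds.

We now construct Markov densities out of many small bumps, any of which can be deleted without destroying the Markov property. Lemmas 6.1 and 6.2 reduce the construction to a problem about codes. That problem is easy for complete multipartite graphs. Lemmas 6.3 and 6.4 solve it for suitable triangle-free graphs.

A *connected code* for $\Gamma$ is a set $\mathcal W$ of words of length $L$ such that, for any distinct $x,y\in\mathcal W$, the set $\{l:x_l\ne y_l\}$ induces a connected subgraph of $\Gamma$.

LEMMA 6.1. *Let $\mathcal W$ be a connected code over a finite alphabet. For each letter $a$, let $\phi_a$ be a nonnegative measurable function on $[0,1]$, and suppose these functions have disjoint supports. Then every density of the form*

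$$f(z)=\sum_{x\in\mathcal W}c_x\prod_{l\in V}\phi_{x_l}(z_l),\qquad c_x\ge0,$$

*is Markov for $\Gamma$.*

PROOF. Let $A,B,S$ partition $V$, with no edge between $A$ and $B$, and fix $z_S$. The words that contribute to the section of $f$ all agree on $S$. Since two of them differ on a connected set, they agree on $A$ or on $B$.

Suppose two of them, $x$ and $y$, differ on $A$. Then they agree on $B$. Any other contributing word differs on $A$ from at least one of $x$ and $y$, so it also agrees with them on $B$.

Thus all contributing words agree on $A$, or all agree on $B$. In either case, the section is a function of $z_A$ times a function of $z_B$. □

LEMMA 6.2. *Let $\Gamma$ be connected. Suppose that, for every sufficiently large prime $J$, it has a connected code in $\{0,\dots,J-1\}^L$ with at least $J^{L-\rho}$ words. If $R$ is sufficiently large, depending on $L$ and $p$, then*

$$\mathcal R_n(\mathcal M_\Gamma)\ge c\,n^{-(p+\rho/q)/(p+L)}.$$

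PROOF. Since the risk is nonincreasing in $n$, we may take $n$ large. Choose a prime $J$ between $n^{1/(p+L)}$ and $2n^{1/(p+L)}$, and let $\mathcal W$ be the corresponding code. Let $\phi$ be an infinitely differentiable density with compact support in $(0,1)$. Set

$$f_0(z)=\prod_l2\phi(2z_l),\qquad B_x(z)=\prod_l\phi(2Jz_l-J-x_l),\quad x\in\mathcal W.$$

The density $f_0$ is supported in $(0,\frac12)^L$. The functions $B_x$ are supported in disjoint cubes in $(\frac12,1)^L$, and each has integral $(2J)^{-L}$. For $\sigma\in\{0,1\}^{\mathcal W}$, set

$$f_\sigma=(1-\lambda_\sigma)f_0+J^{-p}\sum_{x\in\mathcal W}\sigma_xB_x,\qquad\lambda_\sigma=J^{-p}(2J)^{-L}\sum_x\sigma_x\le\tfrac12.$$

These are densities. The derivatives of order $j\le m+1$ of the second term are bounded by $CJ^{j-p}$. Hence Condition 1 holds for all $R$ beyond a number depending only on $L$ and $p$.

Regard $f_0$ as corresponding to one more word, which has a new letter in every position. Since $\Gamma$ is connected, the enlarged code is connected. By Lemma 6.1, every $f_\sigma$ is Markov.

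Changing one $\sigma_x$ changes the distribution of one observation by $J^{-p}(2J)^{-L}$ in total variation. It therefore changes that of the sample by at most $nJ^{-p}(2J)^{-L}\le\frac12$. Lemma 4.1 applies with $\eta=cJ^{-p-L/q}$ and $M\ge J^{L-\rho}$, and it gives the bound $cJ^{-p-\rho/q}$. □

PROOF OF THEOREM 2.3. Write a word as $(x^{(1)},\dots,x^{(\chi)})$, with one vector in $\mathbb F_J^k$ for each part. Let $\mathcal W$ consist of the words with $x^{(1)}+\dots+x^{(\chi)}=0$. Two distinct words differ in at least two parts, and any set meeting two parts is connected. Apply Lemma 6.2 with $L=k\chi$ and $\rho=k$. □

For Theorem 2.4 we need connected codes with $\rho/L$ small on graphs without triangles. We begin with a local ingredient.

LEMMA 6.3. *For each $j\ge1$, there are a triangle-free graph $H$ on $h=8^j/2$ vertices and an integer matrix $M$ indexed by its vertices with the following properties. If $u\ne v$ are nonadjacent, then $M_{uv}=0$. For each prime $J>2j$, the diagonal entries of $M$ are nonzero in $\mathbb F_J$, and the rank of $M$ over $\mathbb F_J$ is at most $(27/4)^j$.*

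PROOF. The vertices are the vectors in $\{0,1\}^{3j}$ having an even number of ones. Two are adjacent if their Hamming distance exceeds $2j$. The three distances among any three vectors have sum at most $6j$, so there is no triangle. Set

$$M_{uv}=\prod_{i=1}^j\big(\operatorname{dist}(u,v)-2i\big).$$

All distances are even, so $M_{uv}=0$ for distinct nonadjacent $u$ and $v$. Also, $M_{uu}=(-2)^jj!$.

For fixed $u$, $M_{uv}$ is a polynomial in $v$ of degree at most $j$ with integer coefficients, and it may be taken to be multilinear. The rank is therefore at most

$$\sum_{i\le j}\binom{3j}i\le2^j\sum_{i=0}^{3j}\binom{3j}i2^{-i}=(27/4)^j.\qquad\square$$

With $H$ and $h$ as in this lemma, set

$$\Delta=800h^4,\qquad L_0=168\Delta^3,\qquad N=L_0/h,\qquad t=L_0/(20h^2).$$

LEMMA 6.4. *There are a graph $\Gamma_0$ on $L_0$ vertices and $4N$ sets of $h$ vertices, called blocks, such that the following hold.*

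(i) *Each block is identified with the vertex set of $H$, and the edges of this copy of $H$ are edges of $\Gamma_0$.*

(ii) *Every nonempty set of at most $t$ vertices meets some block in exactly one vertex.*

(iii) *Any two disjoint sets of more than $t$ vertices each are joined by an edge.*

(iv) *There are at most $L_0/4$ triangles.*

PROOF. Choose four independent, uniformly distributed bijections from the vertex set to the vertex set of $N$ disjoint copies of $H$. Each supplies a layer of $N$ blocks, together with their edges. In addition, join each pair of vertices independently with probability $\Delta/L_0$. Let $\Gamma_0$ have all the edges from these five sources. Then (i) holds.

Property (ii) is clear for a single vertex. Fix a set of $s$ vertices, where $2\le s\le t$, and put $r=\lfloor s/2\rfloor$. If the set meets no block of a given layer in exactly one vertex, it lies within $r$ blocks of that layer. This has probability at most

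$$\binom Nr\left(\frac rN\right)^s\le e^r\left(\frac rN\right)^{s-r}\le\left(\frac{es}{2N}\right)^{s/2}.$$

Since $t=N/(20h)$, the probability that (ii) fails is at most

$$\sum_{2\le s\le t}\left(\frac{ehN}s\right)^s\left(\frac{es}{2N}\right)^{2s}=\sum_{2\le s\le t}\left(\frac{e^3hs}{4N}\right)^s\le\sum_{s\ge2}\left(\frac{e^3}{80}\right)^s<\frac1{10}.$$

Using only the fifth source of edges, we see that (iii) fails with probability at most

$$3^{L_0}\exp(-t^2\Delta/L_0)=(3e^{-2})^{L_0}<\tfrac1{10}.$$

For (iv), fix three vertices and assign a source to each of their three pairs. The three edges cannot all come from one layer, since $H$ is triangle-free. One specified edge comes from a given layer with probability at most $1/N$. Two specified edges do so with probability at most $1/N^2$, since all three vertices must then lie in one block. The sources are independent and $1/N\le\Delta/L_0$, so each of the 125 assignments has probability at most $(\Delta/L_0)^3$.

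The expected number of triangles is therefore at most $21\Delta^3=L_0/8$, and (iv) fails with probability at most $\frac12$. Thus all four properties hold with positive probability. □

PROOF OF THEOREM 2.4. Set $\rho=4N(27/4)^j=8(27/32)^jL_0$, and take $j$ so large that $\rho\le L_0/4$. Delete one vertex from each triangle of $\Gamma_0$. The remaining graph $\Gamma_1$ is triangle-free and has $L_1\ge3L_0/4$ vertices.

For a prime $J>2j$, let $\mathcal W$ be the space of vectors $x\in\mathbb F_J^{L_0}$ that vanish on the deleted vertices and satisfy $Mx_B=0$ for every block $B$. By Lemma 6.3, its dimension is at least $L_1-\rho\ge L_0/2$.

Let $x\in\mathcal W$ be nonzero, and let $S$ be a connected component of its support. Suppose $v\in S$ belongs to a block $B$. Consider row $v$ of the equation $Mx_B=0$. Its diagonal term is nonzero, so some other term is nonzero. That term corresponds to a neighbor of $v$ in $B$ at which $x$ does not vanish, and this neighbor belongs to $S$. Hence $S$ meets no block in exactly one vertex, and $\#(S)>t$ by Lemma 6.4(ii).

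By Lemma 6.4(iii), the support of $x$ cannot have two such components. It is therefore connected. Since $\mathcal W$ is linear, it is a connected code.

The same property (iii) shows that $\Gamma_1$ has at most one component with more than $t$ vertices. Such a component exists and contains the support of every word. Let $\Gamma$ be this component, and let $L$ be its number of vertices. The graph $\Gamma$ is connected, triangle-free and independent of $J$. Moreover, $L_0/2\le L\le L_1\le L_0$, and $\mathcal W$ has at least $J^{L-\rho}$ words.

Lemma 6.2 now gives a lower bound with exponent

$$\frac{p+\rho/q}{p+L}\le\frac{2p}{L_0}+16\left(\frac{27}{32}\right)^j.$$

The number $L_0$ is an absolute constant times $8^{12j}$, and $\log(32/27)/(12\log8)>1/150$. Hence the right side is at most $C_1(1+p)L^{-1/150}$ for an absolute constant $C_1$. Letting $j\to\infty$ gives arbitrarily large $L$. □

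## REFERENCES

BARG, A. and ZÉMOR, G. (2022). High-rate storage codes on triangle-free graphs. *IEEE Trans. Inform. Theory* **68** 7787–7797.

BOS, T. and SCHMIDT-HIEBER, J. (2024). A supervised deep learning method for nonparametric density estimation. *Electron. J. Stat.* **18** 5601–5658.

CODENOTTI, B., PUDLÁK, P. and RESTA, G. (2000). Some structural properties of low-rank matrices related to computational complexity. *Theoret. Comput. Sci.* **235** 89–107.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

DEVROYE, L., MEHRABIAN, A. and REDDAD, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* **14** 2338–2361.

GALLAGER, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

GEIGER, D., MEEK, C. and STURMFELS, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* **34** 1463–1492.

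GINÉ, E. and NICKL, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

GOLDBERG, P. W. and JERRUM, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.

GYÖRFI, L., KONTOROVICH, A. and WEISS, R. (2023). Tree density estimation. *IEEE Trans. Inform. Theory* **69** 1168–1176.

HAVIV, I. (2019). On minrank and forbidden subgraphs. *ACM Trans. Comput. Theory* **11**, no. 4.

LAURITZEN, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

LIU, H., XU, M., GU, H., GUPTA, A., LAFFERTY, J. and WASSERMAN, L. (2011). Forest density estimation. *J. Mach. Learn. Res.* **12** 907–951.

MAZUMDAR, A. (2015). Storage capacity of repairable networks. *IEEE Trans. Inform. Theory* **61** 5810–5821.

MOUSSOURIS, J. (1974). Gibbs and Markov random systems with constraints. *J. Statist. Phys.* **10** 11–33.

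STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–184.

TANNER, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* **27** 533–547.

VANDERMEULEN, R. A., TAI, W. M. and ARAGAM, B. (2024a). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

VANDERMEULEN, R. A., TAI, W. M. and ARAGAM, B. (2024b). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
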